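\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\relent}{\textup{D}}
\newcommand{\poprisk}{\mathscr{R}}
\newcommand{\emprisk}{\widehat{\mathscr{R}}}
\newcommand{\comp}{\mathfrak{C}'}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A short proof of a generalization bound\\ for losses with finite moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
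This paper gives a short, self-contained proof of the high-probability PAC-Bayes bound of Rodríguez-Gálvez, Rivasplata, Thobaben, and Skoglund~\cite{source} for losses with a bounded $p$-th moment. The proof uses Markov's inequality, one change of measure, and a rounding of the truncation level. It needs neither the Seeger--Langford bound, nor Maurer's estimate, nor a discretization of the event space. The original statement requires a correction: it is true exactly when $p\le p_0\approx 3.37$. We prove it throughout that range and find the best constant for every $p$. We also show that it holds for all $p>1$, with every constant unchanged, when large losses are clipped rather than discarded. Finally, the same argument yields a corrected form of the bound in~\cite{source} for losses with a bounded variance.
\end{abstract}

\section{Introduction}

Let $S=(Z_1,\ldots,Z_n)$ be a \emph{training set} of independent instances with a common distribution $\bP_Z$ on $\cZ$. A learning algorithm looks at $S$ and draws a hypothesis $W\in\cW$ from a \emph{posterior} $\bP_W^S$. Given a measurable loss $\ell:\cW\times\cZ\to\bR_+$, we wish to bound the \emph{population risk} $\poprisk\coloneqq\bE^S\ell(W,Z)$. Here $Z\sim\bP_Z$ is independent of $(W,S)$, and $\bE^S$ denotes expectation given $S$.

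For a function $g$ on $\cW\times\cZ$, write $\hat g(w,S)\coloneqq\frac1n\sum_{i=1}^n g(w,Z_i)$. The \emph{empirical risk} is $\emprisk\coloneqq\bE^S\hat\ell(W,S)$. When the loss has a heavy tail, its values above a level $t$ may be \emph{clipped} or \emph{discarded}, which gives the truncated losses
\[
 \ell^-_t\coloneqq\min\{\ell,t\}
 \qquad\text{and}\qquad
 \ell_{\le t}\coloneqq\ell\,\ind_{\{\ell\le t\}}.
\]
Their empirical risks are written $\emprisk^-_t$ and $\emprisk_{\le t}$. The loss has a \emph{$p$-th moment bounded by} $m_p$ if $\bE\ell(w,Z)^p\le m_p$ for all $w$. Throughout, $p>1$ and $0<m_p<\infty$.

\subsection{PAC-Bayesian bounds}

Fix a data-independent \emph{prior} $\bQ_W$ and a confidence parameter $\beta\in(0,1)$. A PAC-Bayesian bound charges each posterior its relative entropy $\relent\coloneqq\relent(\bP_W^S\Vert\bQ_W)$. Let $\cP$ be the set of posteriors with $\bP_W^S\ll\bQ_W$. All bounds below are vacuous when $\relent=\infty$, so we take $\relent$ finite. Following~\cite{source,more}, for $c\in(0,1]$ and $\gamma\ge1$ put
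\[
 \kappa_1\coloneqq c\gamma\log\frac{\gamma}{\gamma-1},\qquad
 \kappa_2\coloneqq c\gamma,\qquad
 \kappa_3\coloneqq\gamma\big(1-c(1-\log c)\big),
\]
with $\kappa_1=\infty$ at $\gamma=1$ and the convention $\infty\cdot0=0$. Also put
\[
 \comp\coloneqq1.1\,\relent+\log\frac{10e\pi^2\xi(n)}{\beta},\qquad
 \eps\coloneqq\kappa_2\frac{\comp}{n}+\kappa_3,\qquad
 t^\star\coloneqq\Big(\frac{m_p}{\eps}\Big)^{1/p}.
\]
In~\cite{source}, $\xi(n)\in[\sqrt n,\,2+\sqrt{2n}]$ is Maurer's factor~\cite{maurer}. For us it may be any number in that interval.

The main theorem of~\cite{source}, its Theorem~2, concerns losses with a $p$-th moment bounded by $m_p$. It asserts that, with probability at least $1-\beta$,
\begin{equation}\label{eq:main}
 \poprisk\le\kappa_1\,\emprisk_{\le t^\star}+K\,m_p^{1/p}\,\eps^{(p-1)/p}
\end{equation}
holds with $K=p/(p-1)$, \emph{simultaneously} for all $(\bP_W^S,c,\gamma)\in\cP\times(0,1]\times[1,\infty)$. For $c=1$, the last term has the rate $n^{-(p-1)/p}$ up to a logarithm.

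The argument in~\cite{source} has several layers. Maurer's exponential moment estimate gives the Seeger--Langford bound~\cite{langford,seeger}, which is turned into a linear ``fast rate'' bound in~\cite[Theorem~7]{more}. That bound is combined with Alquier's truncation method~\cite{alquier} and an integral over the tail of the loss. The event space is then split into countably many cells according to the value of $\relent$. Each cell has its own confidence and truncation levels, and the resulting logarithmic penalty is linearized.

We start instead from the Chernoff bound for a single hypothesis. Integrating such a bound before changing measure is an idea of McAllester~\cite{mcallester}. The closest work to ours is that of Casado et al.~\cite{casado}, who apply it to the Cramér transform of an unbounded loss. Their complexity term $\frac{n}{n-1}(\relent+\log\frac n\beta)$ can exceed $\comp$, so it does not give~\eqref{eq:main}. For single draws from the posterior, Blanchard and Fleuret~\cite[Proposition~3]{hammer} inflate the dependency measure while keeping the coefficient of $\log\frac1\beta$ equal to one, and we make the same trade. Other PAC-Bayesian bounds under a moment of order $p\in(1,2]$ are given by Aminian~\cite{aminian}.

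\subsection{Contributions}

\begin{itemize}
\item We prove a fast rate bound for non-negative losses from first principles (Lemma~\ref{lem:fast}). A few more lines give~\eqref{eq:main} as originally stated for $p\le3$, and with the clipped loss for every $p>1$ (Theorem~\ref{th:main}).

\item We show that the best constant in~\eqref{eq:main} is $K=1+(p-1)p^{-p/(p-1)}$ (Theorem~\ref{th:sharp}). Hence the original statement is also true for $3<p\le p_0\approx3.37$, and it is \emph{false} for $p>p_0$.

\item We use the same lemma to correct and prove the companion bounds of~\cite{source} for a bounded variance and for all truncation levels at once (Theorems~\ref{th:var} and~\ref{th:all}).
\end{itemize}

Apart from elementary probability, the only result we import is the Donsker--Varadhan inequality~\cite{dv}: for probability measures $\bP\ll\bQ$ and measurable $f\ge0$,
\begin{equation}\label{eq:dv}
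 \int f\,\rmd\bP\le\relent(\bP\Vert\bQ)+\log\int e^{f}\,\rmd\bQ .
\end{equation}

\section{A fast rate bound for non-negative losses}

The concave function $1-e^{-y}$ lies below its tangent at $y=-\log c$. As observed in~\cite{more}, this reads
\begin{equation}\label{eq:tangent}
 \gamma(1-e^{-y})\le\kappa_2\,y+\kappa_3\qquad\text{for all }y\in\bR .
\end{equation}
In particular, since $\comp\ge1$,
\begin{equation}\label{eq:epslower}
 \eps\ge1-e^{-1/n}>\frac1{n+1}.
\end{equation}

\begin{lemma}\label{lem:fast}
Let $g_0,\ldots,g_{N-1}:\cW\times\cZ\to\bR_+$ be measurable and let $\beta\in(0,1)$. With probability at least $1-\beta$,
\[
 \bE^S\min\{g_j(W,Z),\tau\}\le\kappa_1\,\bE^S\hat g_j(W,S)
 +\tau\bigg(\kappa_2\,\frac{1.1\,\relent+\log\frac{14N}{\beta}}{n}+\kappa_3\bigg)
\]
holds simultaneously for all $(\bP_W^S,c,\gamma)\in\cP\times(0,1]\times[1,\infty)$, all $\tau>0$, and all $j$. The index $j$ may be any measurable function of $W$.
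\end{lemma}

\begin{proof}
Define
\[
 \Lambda_j(w,\theta)\coloneqq-\log\bE e^{-\theta g_j(w,Z)},\qquad
 \Delta(w,S)\coloneqq n\max_j\,\sup_{\theta>0}\big\{\Lambda_j(w,\theta)-\theta\,\hat g_j(w,S)\big\}.
\]
By continuity, $\Delta\ge0$ and the supremum may be restricted to rational $\theta$.

\emph{Step 1: one hypothesis.} Fix $w$, $j$, and $x>0$. For each $\theta$, the variable $e^{n(\Lambda_j-\theta\hat g_j)}$ has mean one, so the event $\{n(\Lambda_j-\theta\hat g_j)>x\}$ has probability at most $e^{-x}$. Each of these events says that $\hat g_j(w,S)$ is below some fixed number. They are therefore nested, and their union over $\theta$ also has probability at most $e^{-x}$. Summing over $j$ gives $\bP[\Delta(w,S)>x]\le Ne^{-x}$.

\emph{Step 2: all posteriors.} Let $Y\coloneqq\max\{\Delta-\log\frac N\beta,\,0\}$. Then $\bP[Y(w,S)>y]\le\beta e^{-y}$ for $y>0$, so for every $w$
\[
 \bE\big[e^{Y(w,S)/1.1}-1\big]\le\int_0^\infty\frac{e^{y/1.1}}{1.1}\,\beta e^{-y}\,\rmd y=10\beta .
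\]
Since $e^{Y/1.1}-1\ge0$, Tonelli's theorem and Markov's inequality show that $\int e^{Y/1.1}\,\rmd\bQ_W\le11$ with probability at least $1-\beta$. On this event, \eqref{eq:dv} with $f=Y/1.1$ and the inequality $11^{1.1}<14$ give, for every posterior,
\begin{equation}\label{eq:delta}
 \bE^S\Delta(W,S)\le\log\frac N\beta+1.1\,(\relent+\log11)\le1.1\,\relent+\log\frac{14N}{\beta}.
\end{equation}

\emph{Step 3: choice of $\theta$.} For $\gamma>1$, take $\theta=\frac1\tau\log\frac{\gamma}{\gamma-1}$. The function $x\mapsto\tau\gamma(1-e^{-\theta x})$ is concave, increasing, and fixes $0$ and $\tau$. It is thus at least $\min\{x,\tau\}$ on $\bR_+$. By~\eqref{eq:tangent} and the definition of $\Delta$, for all $w$ and $j$,
\[
 \bE\min\{g_j(w,Z),\tau\}\le\tau\gamma\big(1-e^{-\Lambda_j}\big)\le\tau(\kappa_2\Lambda_j+\kappa_3)
 \le\kappa_1\,\hat g_j(w,S)+\tau\Big(\kappa_2\frac{\Delta(w,S)}{n}+\kappa_3\Big).
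\]
Average over the posterior and apply~\eqref{eq:delta}. The case $\gamma=1$ follows by letting $\gamma\downarrow1$.
\end{proof}

Step~1 is the Chernoff bound in the form used in~\cite{casado}. Step~3 combines the chord behind Catoni's bound~\cite{catoni} with the tangent from~\cite{more}. We depart from~\cite{mcallester,casado} in Step~2, where $\log\frac N\beta$ is subtracted \emph{before} exponentiating. This keeps the factor $1.1$ away from the confidence term, and it makes all values of $c$, $\gamma$, and $\tau$ available with no $\log n$ penalty.

\section{Losses with a bounded moment}

Define
\[
 b_p\coloneqq\max_{0\le u\le1}(u-u^p)=(p-1)\,p^{-p/(p-1)} .
\]
This number increases with $p$. We have $b_2=1/4$ and $b_3=2/\sqrt{27}<0.39$.

\begin{theorem}\label{th:main}
Consider a loss with a $p$-th moment bounded by $m_p$, and let $\beta\in(0,1)$. Each of the inequalities
\begin{align}
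 \poprisk&\le\kappa_1\,\emprisk^-_{t^\star}+\frac{p}{p-1}\,m_p^{1/p}\,\eps^{(p-1)/p},\label{eq:clip}\\
 \poprisk&\le\kappa_1\,\emprisk_{\le t^\star}+(b_p+1.06)\,m_p^{1/p}\,\eps^{(p-1)/p}\label{eq:discard}
\end{align}
holds with probability at least $1-\beta$, simultaneously for all $(\bP_W^S,c,\gamma)\in\cP\times(0,1]\times[1,\infty)$.
\end{theorem}

For $p\le3$ we have $b_p+1.06<\frac32\le\frac p{p-1}$, so~\eqref{eq:discard} implies~\eqref{eq:main} with its original constant.

\begin{proof}
Rescale the loss so that $m_p=1$. Then $\poprisk\le1$, so we may assume $\eps<1$. By~\eqref{eq:epslower}, $1<(t^\star)^p<n+1$.

Let $(h_t,A,B)$ stand for $\big(\ell^-_t,\,1,\,\frac1{e(p-1)}\big)$ in the case of~\eqref{eq:clip}, and for $(\ell_{\le t},\,b_p,\,1)$ in the case of~\eqref{eq:discard}. In both cases $h_t$ is non-decreasing in $t$, and
\begin{equation}\label{eq:minorant}
 \ell-B\,t^{1-p}\ell^p\le\min\{h_t,\,At\}.
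\end{equation}
In the first case, this holds because $\max_{u>0}(u-1)/u^p=(1-\frac1p)^p/(p-1)\le B$. In the second, the left side is negative when $\ell>t$, and is at most $\min\{\ell,b_pt\}$ otherwise.

Let $N=\lceil18\sqrt n\,\rceil$ and $t_j=1.06^{j/p}$ for $0\le j<N$. Then
\[
 14N\le266\sqrt n\le10e\pi^2\xi(n)
 \qquad\text{and}\qquad
 1.06^N\ge e^{\sqrt n}\ge n+1 .
\]
Apply Lemma~\ref{lem:fast} with $g_j=h_{t_j}$ and $\tau=At_j$. By~\eqref{eq:minorant}, with probability at least $1-\beta$,
\[
 \poprisk\le\kappa_1\,\bE^S\hat h_{t_j}(W,S)+At_j\eps+Bt_j^{1-p}
\]
for all $j$ and all $(\bP_W^S,c,\gamma)$. Whenever $1\le t^p<n+1$, some $j$ satisfies $t_j^p\le t^p<1.06\,t_j^p$, and so
\begin{equation}\label{eq:rounded}
 \poprisk\le\kappa_1\,\bE^S\hat h_{t}(W,S)+At\eps+1.06\,B\,t^{1-p}.
\end{equation}
At $t=t^\star$, both $t\eps$ and $t^{1-p}$ equal $\eps^{(p-1)/p}$. Finally, $A+1.06B$ is at most $\frac p{p-1}$ in the first case and equals $b_p+1.06$ in the second.
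\end{proof}

The minorant in~\eqref{eq:minorant} is Alquier's~\cite[Theorem~2.7]{alquier}, and rounding a parameter to a geometric grid is standard, see~\cite{seldin}. The grid is finite, has equal weights, and does not involve $\relent$, $c$, or $\gamma$. It is paid for by the factor $\xi(n)$, which Lemma~\ref{lem:fast} leaves unused.

The proof uses the moment assumption only through $\bE^S\ell(W,Z)^p\le m_p$. So, without a uniform moment bound, Theorem~\ref{th:main} still holds for all posteriors that meet this weaker condition, which is considered in~\cite[Section~III-C]{source}.

\subsection{The best constant when large losses are discarded}

The passage from clipping to discarding in~\cite[Section~II-A]{source} omits the first term on the right side of
\[
 \bE^S\big[\ell\,\ind_{\{\ell>t\}}\big]=t\,\bP^S[\ell>t]+\int_t^\infty\bP^S[\ell>u]\,\rmd u .
\]
The integral alone is the bias of clipping, which makes~\eqref{eq:clip} the natural correction of~\eqref{eq:main}. The next result shows that a correction is unavoidable for large $p$, and it settles the values of $p$ that~\eqref{eq:discard} leaves open.

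\begin{theorem}\label{th:sharp}
Consider a loss with a $p$-th moment bounded by $m_p$, and let $\beta\in(0,1)$. With probability at least $1-\beta$, inequality~\eqref{eq:main} holds with $K=1+b_p$, simultaneously for all $(\bP_W^S,c,\gamma)\in\cP\times(0,1]\times[1,\infty)$. For each $p>1$, this statement becomes false if $1+b_p$ is replaced by a smaller constant.
\end{theorem}

The bound comes from Lemma~\ref{lem:fast} with a grid adapted to each hypothesis, and its optimality from a loss with three values. Both proofs are in Appendix~\ref{app:sharp}.

It follows that \cite[Theorem~2]{source} is true if and only if $(p-1)b_p\le1$. This means $p\le p_0$, where $p_0\approx3.37$ is the solution of $(p-1)^2=p^{p/(p-1)}$. For example, the statement fails at $p=4$, since $b_4\ge\frac12-\frac1{16}>\frac13$.

\section{Losses with a bounded variance}

No grid is needed with the ordinary empirical risk, because Lemma~\ref{lem:fast} already holds for all $\tau$. Let $V\coloneqq\bE^S\ell(W,Z)^2-\poprisk^2$ be the variance of $\ell(W,Z)$ given $S$, and let
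\[
 \eps_0\coloneqq\kappa_2\,\frac{1.1\,\relent+\log\frac{14}\beta}{n}+\kappa_3\le\eps .
\]

\begin{theorem}\label{th:var}
For every loss and every $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
 \big(1-\sqrt{\eps_0}\big)\,\poprisk\le\kappa_1\,\emprisk+\sqrt{V\eps_0}
\]
holds simultaneously for all $(\bP_W^S,c,\gamma)\in\cP\times(0,1]\times[1,\infty)$ with $\bE^S\ell(W,Z)^2<\infty$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:fast} with $N=1$ and $g_0=\ell$. Since $x-\frac{x^2}{4\tau}\le\min\{x,\tau\}$, we get
\[
 \poprisk-\kappa_1\,\emprisk\le\inf_{\tau>0}\Big\{\tau\eps_0+\frac{V+\poprisk^2}{4\tau}\Big\}
 =\sqrt{(V+\poprisk^2)\,\eps_0}\le\sqrt{V\eps_0}+\poprisk\sqrt{\eps_0}.\qedhere
\]
\end{proof}

When $V\le\sigma^2$, this implies the inequality of~\cite[Theorem~5]{source}, namely
\begin{equation}\label{eq:oldvar}
 \big(1-2\sqrt{\eps}\big)\,\poprisk\le\kappa_1\,\emprisk+2\sqrt{\sigma^2\eps}.
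\end{equation}
That theorem assumes only that $\mathrm{Var}\,\ell(w,Z)\le\sigma^2$ for each $w$. This does not bound $V$, which also includes the variance of the risk across hypotheses drawn from the posterior. Appendix~\ref{app:var} shows that, under this weaker assumption, \eqref{eq:oldvar} can fail with probability one.

\section{Extension of the results}

A version of~\eqref{eq:main} for all truncation levels $t=n/\lambda$ at once is stated in~\cite[Theorem~3]{source}. It also holds for every $p$ after clipping. The proof is in Appendix~\ref{app:all}.

\begin{theorem}\label{th:all}
Consider a loss with a $p$-th moment bounded by $m_p$, and let $\beta\in(0,1)$. With probability at least $1-\beta$,
\[
 \poprisk\le\kappa_1\,\emprisk^-_t+t\eps+\frac{m_p}{p-1}\,t^{1-p}
\]
holds simultaneously for all $(\bP_W^S,c,\gamma)\in\cP\times(0,1]\times[1,\infty)$ and all $t>0$. The same statement with $\emprisk_{\le t}$ in place of $\emprisk^-_t$ is true if and only if $p\le2$.
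\end{theorem}

\appendices

\section{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}

\emph{The bound.} Rescale so that $m_p=1$, and put $q=\frac{p-1}p$. Since $\log p\le p-1$, we have $b_p=q\,p^{-1/(p-1)}\ge q/e$. For each $w$, the function
\[
 F_w(t)\coloneqq\bE\,\ell_{\le t}(w,Z)^p-t^{-p},\qquad t\ge1,
\]
is increasing and right-continuous, with values in $[-1,1)$. Let $N=\lceil10\sqrt n\,\rceil$. For $0\le j<N$, define
\[
 s_j(w)\coloneqq\inf\{t\ge1:F_w(t)\ge-1+2j/N\},\qquad g_j(w,z)\coloneqq\ell_{\le s_j(w)}(w,z),
\]
where $\inf\emptyset=\infty$. These functions do not depend on $S$. They are measurable because, for $t\ge1$, we have $s_j(w)\le t$ exactly when $F_w(t)\ge-1+2j/N$. We work on the event given by Lemma~\ref{lem:fast} for $g_0,\ldots,g_{N-1}$.

Given $t\ge1$ and $w$, take $j=\lfloor N(F_w(t)+1)/2\rfloor$ and $s=s_j(w)$. Then $s\le t$ and
\[
 \bE\big[\ell(w,Z)^p\,\ind_{\{s<\ell(w,Z)\le t\}}\big]+\big(s^{-p}-t^{-p}\big)=F_w(t)-F_w(s)<\frac2N .
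\]
The two terms on the left are non-negative, so their product is at most $1/N^2$. Next, we have
\[
 \ell-t^{1-p}\ell^p\le\min\{\ell_{\le s},\,b_pt\}+qt\,\big(s^{-p}-t^{-p}\big)\,\ell^p\,\ind_{\{s<\ell\le t\}}.
\]
If $\ell\le s$ or $\ell>t$, this is~\eqref{eq:minorant}. Otherwise, put $u=\ell/t$. Young's inequality $u\le u^p/p+q$ gives
\[
 u-u^p\le q(1-u^p)=q\,\big(\ell^{-p}-t^{-p}\big)\,\ell^p\le q\,\big(s^{-p}-t^{-p}\big)\,\ell^p,
\]
as required.

The extra term has expectation at most $qt/N^2\le e\,b_pt/(100n)$. Moreover, $14N\le154\sqrt n$, so $1.1\,\relent+\log\frac{14N}\beta\le\comp-\frac12$. Use Lemma~\ref{lem:fast} with $\tau=b_pt$ and the index $j$ chosen above, for which $g_j\le\ell_{\le t}$. For all $t\ge1$ and all $(\bP_W^S,c,\gamma)$, we obtain
\begin{equation}\label{eq:fine}
 \poprisk\le\kappa_1\,\emprisk_{\le t}+t^{1-p}+b_pt\Big(\eps-\frac{\kappa_2}{2n}+\frac{e}{100n}\Big).
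\end{equation}

If $\eps\ge\frac34$, there is nothing to prove, since $(1+b_p)\eps^q\ge(1+\frac q3)(\frac34)^q\ge1\ge\poprisk$. If $\eps<\frac34$, then $\kappa_3<\frac34$, so $c(1-\log c)>\frac14$. The function $c(1-\log c)$ increases on $(0,1]$ and is below $\frac14$ at $c=\frac1{16}$. Therefore $\frac{\kappa_2}2>\frac1{32}>\frac e{100}$, and~\eqref{eq:fine} at $t=t^\star>1$ gives~\eqref{eq:main} with $K=1+b_p$.

\emph{Optimality.} Let $\cW$ have a single element, so that $\relent=0$. Let $u\in(0,1)$ satisfy $u-u^p=b_p$, and choose
\[
 r=n^{-1/2},\qquad\beta=\tfrac12(1-r)^n,\qquad c=1,\qquad\gamma=1+\tfrac1n .
\]
Then $\eps=\gamma\big(\frac1n\log(20e\pi^2\xi(n))-\log(1-r)\big)$. Thus $\eps\ge r$, and $\eps/r\to1$ as $n\to\infty$. For large $n$, let the loss equal $u$ with probability $r$, equal $\gamma$ with probability $(\eps-ru^p)/\gamma^p$, and equal $0$ otherwise.

Its $p$-th moment is $m_p=\eps$, so $t^\star=1$. With probability $(1-r)^n=2\beta$, no training instance has loss $u$. In that case $\emprisk_{\le t^\star}=0$, and~\eqref{eq:main} reads $\poprisk\le K\eps$. However,
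\[
 \frac{\poprisk}{\eps}=\frac{ru}{\eps}+\frac{1-ru^p/\eps}{\gamma^{p-1}}\;\longrightarrow\;1+u-u^p=1+b_p .
\]
So, for $K<1+b_p$ and $n$ large, \eqref{eq:main} fails with probability at least $2\beta$.\hfill$\qedsymbol$

\section{A counterexample under a per-hypothesis variance bound}\label{app:var}

Fix $\beta\in(0,1)$, $c=1$, and $\gamma=2$. Fix $n$ so large that $\relent\le2$ implies $\eps\le\frac1{16}$. For an integer $k>n+2$, let $Z$ be uniform on $\cZ=\{1,\ldots,k\}$ and let $\cW=\{0\}\cup\cZ^n$. Define $\ell(0,z)=0$ and, for $w\in\cZ^n$,
\[
 \ell(w,z)=\sqrt{k/n}\;\ind_{\{z\notin\{w_1,\ldots,w_n\}\}} .
\]
Every hypothesis has variance at most $\frac kn\cdot\frac nk=1$, so we may take $\sigma^2=1$.

Let the prior give mass $\frac12$ to $0$ and spread the rest uniformly over $\cZ^n$. Let the posterior give mass $\alpha=1/(n\log k)$ to $w=S$ and the rest to $0$. For every training set, $\emprisk=0$ and $\relent\le\log2+\alpha n\log k\le2$. Hence~\eqref{eq:oldvar} would imply $\poprisk\le1$. But
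\[
 \poprisk\ge\frac{\sqrt{k/n}}{n\log k}\Big(1-\frac nk\Big),
\]
which exceeds $1$ when $k$ is large.

\section{Proof of Theorem~\ref{th:all}}\label{app:all}

Rescale so that $m_p=1$, and first consider the clipped loss. For $1\le t^p<n+1$, the claim follows from~\eqref{eq:rounded}, whose derivation did not use $\eps<1$. By~\eqref{eq:epslower}, this range contains $\max\{1,t^\star\}$. The right side of the claim is non-decreasing for $t\ge t^\star$, so all larger $t$ are covered as well. For $t<1$, add $t$ times the claim at level $1$ to $1-t$ times the inequality $\poprisk\le1$. Then use
\[
 t\,\ell^-_1\le\ell^-_t\qquad\text{and}\qquad
 \frac{t}{p-1}+1-t\le\frac{1+(p-1)(1-t)}{p-1}\le\frac{t^{1-p}}{p-1}.
\]

Now consider $\emprisk_{\le t}$ with $p\le2$. For $t<1$, we have $\poprisk\le1\le t^{1-p}/(p-1)$. For $t\ge1$, the claim follows from~\eqref{eq:fine}, because $b_p\le\frac14$ and $\frac e{100n}\le\eps$.

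Finally, let $p>2$. Take a single hypothesis, $\ell\equiv1$, $c=1$, $\gamma=2$, and $t<1$ with $t^{1-p}<p-1$. Then $\poprisk=1$ and $\emprisk_{\le t}=0$. For fixed $\beta$, we have $\eps\to0$ as $n\to\infty$, so the inequality fails for every training set once $n$ is large.\hfill$\qedsymbol$

\end{document}
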